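# Single-Layer Resilient Containment under Actuator Attacks: Detailed Balance, Three-Follower Attacks, and Separated Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the virtual network layer used in resilient output containment can be removed, so that followers react directly to their physical disagreements. The followers are heterogeneous minimum-phase linear systems on a fixed leader-rooted digraph. The leaders are bounded and Lipschitz, with undisclosed bounds. Actuator attacks leave each follower an unknown, time-varying, uniformly positive definite input matrix. A natural single-layer adaptive law is shown to withstand all such attacks with bounded gains if and only if the outputs are scalar or every strongly connected component of the follower graph is detail-balanced. In every other case, an attack on three followers makes the states of a whole component diverge, for any tuning and any initial state. A second law keeps the gains of different followers far apart. Given distinct labels, a common clock, and a known growth envelope for the attack, it works on every leader-rooted digraph with continuous bounded inputs. The disagreements decay at a prescribed exponential rate, and the outputs approach the leader hull up to an explicit residual that vanishes for relative degree one.

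## I. INTRODUCTION

Containment control steers a network of followers toward the convex hull of several moving leaders [2]. If actuators are compromised, a follower may move in a direction different from the one it commanded. Its neighbors react to that motion, and their reactions can return to it along the cycles of the graph.

Nematollahi, Khorasani, and Meskin [1] cut this loop with a two-layer architecture. An adaptive protocol runs on virtual states that no actuator can affect, and a local virtual actuator makes each plant follow the resulting command. They observe that earlier continuous adaptive protocols mostly require undirected or detail-balanced graphs. They remove that requirement by a Lyapunov argument based on a weighted sum of norms.

Both layers of [1] use the same adaptive mechanism, a smoothed unit-vector term with an integrable boundary layer [3]. It is therefore natural to ask whether one copy of that mechanism, driven by the physical disagreement, would suffice. The question matters because virtual states must be communicated and then tracked with absolute measurements, whereas relative positions can be sensed directly.

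The closest stability results concern misaligned consensus. Constant rotations of the control directions under linear protocols are studied in [4], [5]. Phase conditions for synchronizing linear time-invariant agents over digraphs are given in [6]. Nonsymmetric weights are also known to create rotating non-consensus orbits on spheres [7]. These works do not address adaptive gains facing an adversary, or the number of agents that the adversary must compromise.

On the design side, locally adapted gains stabilize linear systems whose input matrix is an H-matrix with positive diagonal [8]. The attacks considered here need not preserve that property. Widely separated gains are a classical substitute for diagonal dominance, as in the Fisher–Fuller theorem [9] and Utkin's hierarchy of controls [10]. Stepwise gain increases are also classical [11]. In [9], [10], however, the hierarchy is fixed in advance from knowledge of the plant. Here it must emerge from local decisions, and its order may change during operation.

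This paper makes three contributions.

1. For attacks with bounded gains, the single-layer law is proved resilient when every component is detail-balanced or satisfies a spectral bound on the attack angles. Directed rings show that this bound cannot be relaxed.
2. For vector outputs, every component that is not detail-balanced can be destabilized through only three followers. Thus the symmetry restriction removed in [1] becomes necessary for this law once the layers are merged.
3. A law with separated gains restores resilience on every leader-rooted digraph, for the full attack class of [1]. It needs distinct labels, a common clock, and the attack envelope, and it measures only the local disagreement.

## II. PROBLEM FORMULATION

Kronecker products with $I_m$ are omitted. The letters $c,C$ denote positive time-independent constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. The spectral radius is written $\operatorname{spr}$, and $[a]_+=\max\{a,0\}$.

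### A. Network Topology

Let $\mathcal F=\{1,\dots,M\}$ be the followers and $\mathcal T$ the leaders. The weight $a_{ij}\ge0$ is positive when follower $i$ observes agent $j$, and $a_{ii}=0$. Set
$$h_i=\sum_{j\in\mathcal F}a_{ij}+\sum_{\ell\in\mathcal T}a_{i\ell},\qquad H=\operatorname{diag}(h_i)-[a_{ij}],\qquad P=[a_{ij}/h_i],\qquad L_{FL}=-[a_{i\ell}].$$
A subscript $\mathcal B\subseteq\mathcal F$ denotes a subvector or a principal submatrix. A *component* is a strongly connected component of the follower graph.

**Assumption 1.** Every follower is reachable from some leader.

Then each $H_{\mathcal B}$ is a nonsingular M-matrix. In particular, $\det H_{\mathcal B}>0$ and $\operatorname{spr}(P_{\mathcal B})<1$, and $H_{\mathcal C}^{-1}$ is entrywise positive for each component $\mathcal C$ [12]. The matrix $-H^{-1}L_{FL}$ is row stochastic [2].

A set $\mathcal B$ is *detail-balanced* if there are $q_i>0$ with $q_ia_{ij}=q_ja_{ji}$ for all $i,j\in\mathcal B$. All components of an undirected or acyclic follower graph have this property.

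### B. Followers' Dynamics

As in [1], follower $i$ has input and output in $\mathbb R^m$, vector relative degree $(d_1^i,\dots,d_m^i)$, and normal form
$$\dot x_i=A_ix_i+B_i(L_i\eta_i+\psi_iu_i),\qquad \dot\eta_i=\Gamma_i\eta_i+\Lambda_iy_i,\qquad y_i=C_ix_i. \tag{1}$$
The state $x_i$ lists each output $y_{ik}$ and its derivatives up to order $d_k^i-1$. The matrix $B_i$ feeds the $k$th input to the end of the $k$th chain, and $\psi_i$ is known and invertible.

**Assumption 2.** Each $\Gamma_i$ is Hurwitz.

The virtual state of [1] is replaced by a physical variable. Choose $\tau_i,T_{ik}>0$ with $T_{ik}^{\,d_k^i-1}=\tau_i$ for all $k$. The choice $\tau_i=T_{ik}=1$ is always available. Define $\sigma_i=E_ix_i\in\mathbb R^m$ by
$$\sigma_{ik}=\Big(1+T_{ik}\frac{d}{dt}\Big)^{d_k^i-1}y_{ik}. \tag{2}$$
Then $E_iB_i=\tau_iI_m$, and $\sigma_i=y_i$ when all relative degrees equal one. By (2) and Assumption 2, the remaining coordinates of $(x_i,\eta_i)$ obey an exponentially stable linear system driven by $\sigma_i$. Hence, for some $\lambda>0$,
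$$\|x_i(t)\|+\|\eta_i(t)\|\le C\Big(1+\|\sigma_i(t)\|+\int_0^te^{-\lambda(t-s)}\|\sigma_i(s)\|\,ds\Big), \tag{3}$$
where $C$ depends only on the model, the $T_{ik}$, and the initial state.

### C. Leaders' Dynamics

**Assumption 3.** Each leader trajectory $\phi_\ell:[0,\infty)\to\mathbb R^m$ is bounded and $\bar\nu$-Lipschitz. Neither bound is known to the followers.

We write $\Phi=\operatorname{col}(\phi_\ell)$ and denote the leader hull by $\operatorname{co}(\Phi_L(t))$.

### D. Actuator Attacks

The attack model of [1] is
$$u_i=u_{i,\rm nom}+K_i^x(x_i,t)x_i+K_i^u(t)u_{i,\rm nom}+w_i(t),\qquad \Delta_i=I_m+\psi_iK_i^u\psi_i^{-1}.$$

**Assumption 4.** The signals $K_i^u$ and $w_i$ are continuous and bounded. For unknown $\chi,\bar\Delta>0$,
$$s^T\Delta_i(t)s\ge\chi\|s\|^2,\qquad \|\Delta_i(t)\|\le\bar\Delta\qquad\text{for all }s,t.$$
The gain $K_i^x$ is Carathéodory, and locally Lipschitz in $x$ with a locally integrable modulus. It satisfies $\|K_i^x(x,t)\|\le\kappa\,\omega(\|x\|)$, where $\kappa$ is unknown and $\omega\ge1$ is a known nondecreasing function.

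The envelopes allowed in [1] admit such a common majorant $\omega$. We call an attack *bounded-gain* if it satisfies Assumption 4 with $\omega\equiv1$. The *attack angle* $\theta_i\in[0,\pi/2)$ is defined by
$$\cos\theta_i=\inf_{t\ge0,\ s\ne0}\frac{s^T\Delta_i(t)s}{\|s\|\,\|\Delta_i(t)s\|}.$$
It is zero if follower $i$ is not attacked or if $m=1$.

With $u_{i,\rm nom}=\tau_i^{-1}\psi_i^{-1}v_i$, equation (1) gives
$$\dot\sigma_i=\Delta_i(t)v_i+f_i,\qquad f_i=E_iA_ix_i+\tau_i\big(L_i\eta_i+\psi_iK_i^xx_i+\psi_iw_i\big). \tag{4}$$
The physical disagreement is
$$\vartheta_i=\sum_{j\in\mathcal F}a_{ij}(\sigma_i-\sigma_j)+\sum_{\ell\in\mathcal T}a_{i\ell}(\sigma_i-\phi_\ell),\qquad \vartheta=H\sigma+L_{FL}\Phi. \tag{5}$$
For relative degree one it involves only relative positions. For higher relative degrees it also involves output derivatives of the followers.

**Problem 1.** Under Assumptions 1–4, find continuous inputs $v_i$, each computed from time and the history of $\vartheta_i$ alone, with the following property. From every initial state, the solution is complete, all states and inputs are bounded, and $\vartheta(t)\to0$.

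A law that achieves this for a given attack is said to *withstand* it. Section III-D translates this property into output containment.

## III. CONTROL ARCHITECTURE AND MAIN RESULTS

### A. The Single-Layer Law

Applying the two kinds of adaptive term in the virtual actuator of [1] to $\vartheta_i$ gives
$$\begin{aligned}v_i&=-\rho_i\vartheta_i-\frac{\gamma_i^2\vartheta_i}{\gamma_i\|\vartheta_i\|+\varpi_i(t)},\\ \dot\gamma_i&=b_{\gamma i}\big(\|\vartheta_i\|-\varpi_i\gamma_i\big),\qquad \dot\rho_i=b_{\rho i}\big(\|\vartheta_i\|^2-\varpi_i\rho_i\big).\end{aligned}\tag{6}$$
Here $b_{\gamma i},b_{\rho i},\gamma_i(0),\rho_i(0)>0$, and $\varpi_i$ is positive, continuous, and integrable. Freezing $\rho_i$ at one would give the network protocol of [1].

Since $\varpi_i$ is integrable, variation of constants yields
$$\gamma_i(t)\asymp1+\int_0^t\|\vartheta_i\|,\qquad \rho_i(t)\asymp1+\int_0^t\|\vartheta_i\|^2, \tag{7}$$
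with constants that depend only on the tuning. Moreover, $v_i$ is a negative multiple of $\vartheta_i$, and
$$\rho_i\|\vartheta_i\|\le\|v_i\|\le\rho_i\|\vartheta_i\|+\gamma_i,\qquad \|\vartheta_i\|\|v_i\|\ge\rho_i\|\vartheta_i\|^2+\gamma_i\|\vartheta_i\|-\varpi_i. \tag{8}$$

For $\mathcal B\subseteq\mathcal F$, write $\vartheta_{\mathcal B}=H_{\mathcal B}\sigma_{\mathcal B}-r$, where $r$ collects the signals of the agents outside $\mathcal B$. We consider two conditions on $\mathcal B$:

- **(a)** $\mathcal B$ is detail-balanced.
- **(b)** $\operatorname{spr}\big(\operatorname{diag}(\sec\theta_i)_{i\in\mathcal B}\,P_{\mathcal B}\big)<1$.

Condition (b) holds whenever all attack angles in $\mathcal B$ vanish.

**Lemma 1.** *If $\mathcal B$ satisfies (a) or (b), there are a norm $J=J(\vartheta_{\mathcal B})$ and $c_0>0$ such that, almost everywhere along (4)–(6),*
$$J\dot J\le-c_0\sum_{i\in\mathcal B}\|\vartheta_i\|\|v_i\|+CJ\big(\|f_{\mathcal B}\|+\|\dot r\|\big). \tag{9}$$

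*Proof.* We have $\dot\vartheta_{\mathcal B}=H_{\mathcal B}\operatorname{col}(\Delta_iv_i+f_i)-\dot r$.

Under (a), let $Q=\operatorname{diag}(q_i)$. The matrix $QH_{\mathcal B}$ is symmetric with positive principal minors, so it is positive definite. The same then holds for $QH_{\mathcal B}^{-1}=Q(QH_{\mathcal B})^{-1}Q$. Take $J^2=\vartheta_{\mathcal B}^TQH_{\mathcal B}^{-1}\vartheta_{\mathcal B}$. The inputs contribute
$$\sum_iq_i\vartheta_i^T\Delta_iv_i\le-\chi\sum_iq_i\|\vartheta_i\|\|v_i\|$$
to $J\dot J$, which gives (9).

Under (b), we use the gauge of [1] with modified weights. By the Neumann series, $\operatorname{diag}(h_i\cos\theta_i)-[a_{ij}]_{\mathcal B}$ has a nonnegative inverse. Hence there are $q_i>0$ with
$$q_jh_j\cos\theta_j-\sum_{i\in\mathcal B}q_ia_{ij}=1,\qquad j\in\mathcal B.$$
Take $J=\sum_iq_i\|\vartheta_i\|$. Almost everywhere, $\frac d{dt}\|\vartheta_i\|=e_i^T\dot\vartheta_i$, where $e_i=\vartheta_i/\|\vartheta_i\|$, or $e_i=0$ if $\vartheta_i=0$. The contribution of $v_j$ to $\dot J$ is
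$$q_jh_je_j^T\Delta_jv_j-\sum_iq_ia_{ij}e_i^T\Delta_jv_j\le-\|\Delta_jv_j\|\le-\chi\|v_j\|.$$
Multiplying by $J\ge q_j\|\vartheta_j\|$ gives (9). ∎

The next lemma gives convergence. It also gives a sublinear estimate that will be used to construct the attack.

**Lemma 2.** *Let $\mathcal B$ satisfy (a) or (b) under a bounded-gain attack. Let $r$ be locally absolutely continuous with $\|r\|+\|\dot r\|\le S$ almost everywhere on $[0,T)$, where $S\ge1$ and $T\le\infty$. Then the states and inputs of the followers in $\mathcal B$ exist and are bounded on $[0,T)$, and*
$$J(t)\le C\sqrt{1+t}\;S^{2/3}. \tag{10}$$
*The constant $C$ is independent of $S$ and $T$, and depends on $r$ only through $r(0)$. If $T=\infty$, then $\vartheta_{\mathcal B}\to0$.*

*Proof.* Let $\hat J(t)=\int_0^te^{-\lambda(t-s)}J(s)\,ds$. Since $\sigma_{\mathcal B}=H_{\mathcal B}^{-1}(\vartheta_{\mathcal B}+r)$, estimate (3) gives $\|f_{\mathcal B}\|\le C(S+J+\hat J)$. For constants $\gamma_*,\rho_*\ge0$, set
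$$W=\frac{J^2+\hat J^2}{2}+\frac{c_0}{2}\sum_{i\in\mathcal B}\Big[\frac{(\gamma_i-\gamma_*)^2}{b_{\gamma i}}+\frac{(\rho_i-\rho_*)^2}{b_{\rho i}}\Big].$$
By (8) and (9), the terms $\gamma_i\|\vartheta_i\|$ and $\rho_i\|\vartheta_i\|^2$ cancel in the bound for $\dot W$. We also have $CJ\hat J-\lambda\hat J^2\le C^2J^2/(4\lambda)$ and $-(\gamma_i-\gamma_*)\gamma_i\le\gamma_*^2/4$, and likewise for $\rho_i$. Therefore
$$\dot W\le(C_1S-c_1\gamma_*)J+(C_1-c_1\rho_*)J^2+C_1(1+\gamma_*^2+\rho_*^2)\sum_i\varpi_i,$$
with $c_1,C_1$ independent of $S,\gamma_*,\rho_*$.

First take $\gamma_*=C_1S/c_1$ and $\rho_*=(C_1+1)/c_1$. Then $W$ is bounded and $J$ is square integrable. By (3), (4), and (8), the states, the inputs, and $\dot\vartheta_{\mathcal B}$ are bounded. The solution thus extends to $[0,T)$, and Barbalat's lemma gives $J\to0$ if $T=\infty$.

Next take $\gamma_*=0$ and $\rho_*=(C_1+S^{2/3})/c_1$. Then $W(0)\le CS^{4/3}$, and $C_1SJ-S^{2/3}J^2\le C_1^2S^{4/3}/4$. Integration gives $W(t)\le C(1+t)S^{4/3}$, which proves (10). ∎

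**Theorem 1.** *Under Assumptions 1–3, law (6) withstands every bounded-gain attack for which each component satisfies (a) or (b).*

*Proof.* Order the components so that each observes only itself, the leaders, and earlier components. If the earlier components have bounded states and inputs, then $r$ and $\dot r$ are bounded for the next one, by (4). Lemma 2 and induction complete the proof. ∎

### B. Destabilization through Three Followers

Let $m\ge2$, and identify the first two output coordinates with $\mathbb C$, whose imaginary unit is $\jmath$. The attack will rotate a fixed configuration. Its shape makes the disagreements of the unattacked followers vanish. For each of three attacked followers, the rotation velocity makes an acute angle with the commanded direction.

**Lemma 3.** *Let $\mathcal C$ be a component that is not detail-balanced, and let $Z=H_{\mathcal C}^{-1}$. Every follower of $\mathcal C$ belongs to a triple $\mathcal A\subseteq\mathcal C$, renumbered $\{1,2,3\}$, such that*
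$$Z_{12}Z_{23}Z_{31}\ne Z_{13}Z_{32}Z_{21}. \tag{11}$$
*For each such triple there is $\zeta\in\mathbb C^{\mathcal C}$, supported on $\mathcal A$, such that $z=Z\zeta$ has no zero entry and $\operatorname{Im}(\bar\zeta_iz_i)>0$ for all $i\in\mathcal A$.*

*Proof.* The first claim follows from the argument behind Kolmogorov's criterion [13], applied to $Z$. Call the given follower $1$, and suppose that $Z_{1j}Z_{jk}Z_{k1}=Z_{1k}Z_{kj}Z_{j1}$ for all $j,k$. With $Q=\operatorname{diag}(Z_{1j}/Z_{j1})$, the matrix $QZ$ is symmetric. Then so is $QH_{\mathcal C}=Q(QZ)^{-1}Q$, a contradiction. The identity is trivial when two indices coincide, so it fails for three distinct followers.

For $\zeta$ supported on $\mathcal A$, put $F_{ij}=\operatorname{Im}(\bar\zeta_i\zeta_j)$. Then
$$\begin{bmatrix}\operatorname{Im}(\bar\zeta_1z_1)\\ \operatorname{Im}(\bar\zeta_2z_2)\\ \operatorname{Im}(\bar\zeta_3z_3)\end{bmatrix}=\begin{bmatrix}Z_{12}&0&-Z_{13}\\-Z_{21}&Z_{23}&0\\0&-Z_{32}&Z_{31}\end{bmatrix}\begin{bmatrix}F_{12}\\F_{23}\\F_{31}\end{bmatrix}.$$
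This matrix is invertible by (11). The vector $(F_{23},F_{31},F_{12})$ is the cross product of $\operatorname{Re}\zeta_{\mathcal A}$ and $\operatorname{Im}\zeta_{\mathcal A}$, so it can be chosen arbitrarily. Hence the left side can be made positive. Each $z_j$ is a nonzero linear function of $\zeta_{\mathcal A}$, so a small perturbation makes every $z_j$ nonzero. ∎

**Theorem 2.** *Let Assumptions 1–3 hold and $m\ge2$. Let $\mathcal C$ be a component that is not detail-balanced, and let $\mathcal A\subseteq\mathcal C$ satisfy (11). For every tuning of (6), every leader motion, and every initial state, there is a bounded-gain attack on the three followers in $\mathcal A$ alone such that*
$$\liminf_{t\to\infty}e^{-t}\|\sigma_j(t)\|>0\qquad\text{for all }j\in\mathcal C.$$
*The attack has $K_i^x=0$, and its false data $w_i$ vanish after a finite time.*

Thus every state $x_j$ in $\mathcal C$ diverges. For followers of relative degree one, so does the distance from the output to the leader hull.

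*Proof.* We prescribe the motion of $\mathcal A$, estimate the response of the other followers, and then realize the motion by an attack.

*Step 1: The prescribed motion.* Take $\zeta,z$ from Lemma 3. For a parameter $R\ge1$, let
$$\varphi(t)=\tfrac12e^{2t},\qquad \beta(t)=Re^{t+\jmath\varphi(t)},$$
$$\sigma_i(t)=\beta(t)z_i+[1-t]_+^2\big(\sigma_i(0)-\beta(0)z_i\big),\qquad i\in\mathcal A.$$
These $C^1$ signals determine $x_i$ and $\eta_i$ for $i\in\mathcal A$. They satisfy $\|\sigma_i\|\le CRe^t$ and $\|\dot\sigma_i\|\le CRe^{3t}$. Until $R$ is fixed, all constants are independent of $R$.

The other followers run (6) without attack. Every set of them satisfies (b), so their response exists for all time by Lemma 2. The followers upstream of $\mathcal C$ are not influenced by $\mathcal A$. Their $\sigma_j$ and $\dot\sigma_j$ are bounded, again by Lemma 2.

Let $\mathcal B=\mathcal C\setminus\mathcal A$, let $J$ be its norm from Lemma 1, and put $J=0$ if $\mathcal B$ is empty. With $\tilde\sigma=\sigma_{\mathcal C}-\beta z$,
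$$\vartheta_{\mathcal C}=\beta\zeta+H_{\mathcal C}\tilde\sigma+O(1). \tag{12}$$
We have $\zeta_{\mathcal B}=0$, and $\tilde\sigma_{\mathcal A}=0$ for $t\ge1$. The rows of (12) indexed by $\mathcal B$ therefore give
$$\|\tilde\sigma\|\le C(1+J),\qquad t\ge1. \tag{13}$$

*Step 2: The unattacked followers keep up.* We claim that $J(t)<R^{3/4}e^t$ for all $t$ if $R$ is large. This holds at $t=0$ because $J(0)$ does not depend on $R$. Let $[0,T)$ be the maximal interval on which it holds, and fix $j\in\mathcal B$.

On this interval $\|\sigma_j\|\le CRe^t$. Then (3) and (7) give $\|f_j\|+\gamma_j\le CRe^t$, so
$$\|\dot\sigma_j\|\le\rho_j\|\vartheta_j\|+CRe^t.$$
Let $s_j\in\mathbb C$ be the planar part of $\sigma_j$. For $2\le t<T$, integration by parts gives
$$\int_{t-1}^te^{-\jmath\varphi}\dot s_j\,du=\big[e^{-\jmath\varphi}s_j\big]_{t-1}^t+\jmath\int_{t-1}^te^{2u}e^{-\jmath\varphi}s_j\,du.$$
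By (13), $e^{-\jmath\varphi(u)}s_j(u)=Re^uz_j+O(R^{3/4}e^u)$. Since $z_j\ne0$, it follows that
$$\int_{t-1}^t\rho_j\|\vartheta_j\|\,du\ge\big(c-CR^{-1/4}-Ce^{-2t}\big)Re^{3t}.$$
By (7) and the Cauchy–Schwarz inequality, the left side is at most $C\rho_j(t)^{3/2}$. Hence there is $t_0\ge2$, independent of $R$, such that for all large $R$,
$$\rho_j(t)\ge cR^{2/3}e^{2t},\qquad t_0\le t<T,\quad j\in\mathcal B.$$
On this interval, (8) and (9) yield
$$J\dot J\le-cR^{2/3}e^{2t}J^2+CRe^{3t}J.$$
Thus $J$ decreases whenever it exceeds $CR^{1/3}e^t$. On $[0,t_0]$, estimate (10) with $S=CR$ gives $J\le CR^{2/3}$. Together these show that $J\le CR^{2/3}e^t$ on $[0,T)$. For large $R$ this forces $T=\infty$.

*Step 3: Realization by an attack.* Let $i\in\mathcal A$. By (4), the prescribed motion requires $\Delta_iv_i+\tau_i\psi_iw_i=\alpha_i$, where
$$\alpha_i:=\dot\sigma_i-E_iA_ix_i-\tau_iL_i\eta_i=\jmath e^{2t}\beta z_i+O(Re^t).$$
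For $t\ge1$, equations (12) and (13) and Step 2 give $\vartheta_i=\beta\zeta_i+O(R^{3/4}e^t)$. Consequently,
$$\alpha_i^T\vartheta_i=-R^2e^{4t}\Big[\operatorname{Im}(\bar\zeta_iz_i)+O\big(R^{-1/4}+e^{-2t}\big)\Big].$$
Fix $R$ and $t_1$ so large that, for $t\ge t_1$,
$$-\alpha_i^T\vartheta_i\asymp e^{4t},\qquad \|\vartheta_i\|\asymp e^t,\qquad \|\alpha_i\|\asymp e^{3t}.$$
By (7), $\rho_i\asymp e^{2t}$ and $\gamma_i\asymp e^t$. Hence $\|v_i\|\asymp e^{3t}$ and $\alpha_i^Tv_i\asymp e^{6t}$. For $t\ge t_1$, define
$$\Delta_i(t)=\frac{(\alpha_i^Tv_i)I_m+\alpha_iv_i^T-v_i\alpha_i^T}{\|v_i\|^2}.$$
This matrix is continuous and bounded, its symmetric part is at least $cI_m$, and $\Delta_iv_i=\alpha_i$. Put $\Delta_i(t)=\Delta_i(t_1)$ for $t<t_1$, and set
$$K_i^u=\psi_i^{-1}(\Delta_i-I_m)\psi_i,\qquad w_i=(\tau_i\psi_i)^{-1}(\alpha_i-\Delta_iv_i).$$
These functions of time satisfy Assumption 4, and $w_i=0$ for $t\ge t_1$. The constructed trajectory solves the attacked closed loop, whose solution is unique. Finally, (13) gives $\sigma_j=\beta z_j+O(R^{3/4}e^t)$ on $\mathcal C$, which proves the divergence because $R$ was chosen large. ∎

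**Corollary 1.** *Under Assumptions 1–3, law (6) withstands every bounded-gain attack if and only if $m=1$ or every component is detail-balanced.*

*Proof.* If $m=1$, all attack angles vanish and (b) holds. Sufficiency thus follows from Theorem 1, and necessity from Theorem 2. ∎

**Remark 1.** Theorem 2 does not conflict with [1], where $\Delta_i$ never enters the network dynamics. It identifies the failure that the second layer of [1] prevents.

### C. Separated Gains on General Digraphs

The attack above is admissible because the gains of the three followers grow at comparable rates. We now change the gain law so that large gains are kept far apart.

Assign pairwise distinct labels $\iota_i\in[0,1)$. Independent uniform draws are distinct almost surely, so no coordination is needed to choose them. Fix $\lambda_0>0$ and set
$$\varpi(t)=e^{-\lambda_0t},\qquad G(s)=e^{s^2}\,\omega\big((\lfloor s\rfloor+2)!\big).$$
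Follower $i$ maintains the counter
$$n_i(t)=\#\Big\{k:\ k!\le\max_{[0,t]}\|\vartheta_i\|\Big\}+\#\Big\{k\le t:\ \max_{[k-1,k]}\|\vartheta_i\|>\varpi(k)\Big\},$$
where $k$ ranges over the positive integers. The first term counts large excursions and the second counts missed accuracy targets. The law is
$$v_i=-\frac{\gamma_i^2\vartheta_i}{\gamma_i\|\vartheta_i\|+\varpi},\qquad \varpi\dot\gamma_i=\gamma_i^2(g_i-\gamma_i),\qquad g_i=G(n_i+\iota_i),\qquad \gamma_i(0)=1. \tag{14}$$
The gain $\gamma_i$ is continuous and nondecreasing, with $1\le\gamma_i\le g_i$. In particular, $v_i$ is continuous.

Two properties of (14) will be used. First, the numbers $n_i+\iota_i$ of different followers always differ by at least some fixed $\delta_0>0$. Hence
$$\max\{g_i/g_j,\ g_j/g_i\}\ge e^{2\delta_0\min\{n_i,n_j\}},\qquad i\ne j. \tag{15}$$
Second, let $v_i^0$ be $v_i$ with $g_i$ in place of $\gamma_i$. For $s\ge0$, the map $\gamma\mapsto\gamma^2s/(\gamma s+\varpi)$ is 1-Lipschitz on $(0,\infty)$. Thus $\|v_i-v_i^0\|\le g_i-\gamma_i=\varpi\dot\gamma_i/\gamma_i^2$, and
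$$\int_a^t\|v_i-v_i^0\|\le\varpi(a)/\gamma_i(a). \tag{16}$$

In this subsection, $|\cdot|$ denotes the largest Euclidean norm of the blocks of a stacked vector.

**Lemma 4.** *There is $C_0\ge1$, depending only on the graph, $\chi$, and $\bar\Delta$, with the following property. Let $\mathcal F=\mathcal Q\cup\mathcal S\cup\mathcal O$ be a partition, let $\epsilon,g>0$, and suppose that on $[a,b)$:*

1. *$|\vartheta_{\mathcal Q}|\le\epsilon$, and $\varpi(a)/\gamma_i(a)\le\epsilon$ for $i\in\mathcal S$;*
2. *the $g_i$ with $i\in\mathcal S$ are constant, are at least $C_0g$, and differ pairwise by factors of at least $C_0$;*
3. *$|f|$, $|\dot\Phi|$, and $|v_{\mathcal O}|$ are at most $g$ almost everywhere.*

*Then, on this interval,*
$$|\vartheta_{\mathcal S}(t)|\le C_0\epsilon+C_0\big[C_0|\vartheta_{\mathcal S}(a)|-g(t-a)\big]_+. \tag{17}$$

*Proof.* We may assume that $\mathcal S$ is nonempty. Number the followers with $\mathcal Q$ first, then $\mathcal S$ by decreasing $g_i$, and $\mathcal O$ last. There are finitely many numberings, so all constants below can be chosen uniformly.

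The principal minors of $H$ are positive. Hence $H=\mathsf L\mathsf U$, where $\mathsf L$ is unit lower triangular and $\mathsf U$ is upper triangular with positive diagonal. For $\xi=\mathsf L^{-1}\vartheta$,
$$\dot\xi_k=\mathsf U_{kk}\Delta_kv_k+\sum_{j>k}\mathsf U_{kj}\Delta_jv_j+\big(\mathsf Uf+\mathsf L^{-1}L_{FL}\dot\Phi\big)_k. \tag{18}$$
The inputs of followers preceding $k$ have been eliminated. Triangularity also gives $|\xi_{\mathcal Q}|\le C\epsilon$.

For $\delta\in(0,1)$, let $V=\max_{k\in\mathcal S}\delta^k\|\xi_k\|$, and let $k$ attain the maximum. Then $\|\xi_j\|\le\delta\|\xi_k\|$ for all $j<k$ in $\mathcal S$, so
$$\|\vartheta_k-\xi_k\|\le C(\delta\|\xi_k\|+\epsilon).$$
Fix $\delta$ small and $C_2\ge2$ large, so that $V\ge C_2\epsilon$ implies $\|\vartheta_k-\xi_k\|\le\chi\|\xi_k\|/(4\bar\Delta)$. In that case,
$$\xi_k^T\Delta_k\vartheta_k\ge\tfrac{3\chi}{4}\|\xi_k\|^2\ge\tfrac\chi2\|\xi_k\|\|\vartheta_k\|,\qquad \|\vartheta_k\|\ge\epsilon\ge\varpi/g_k.$$
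The last inequality gives $\|v_k^0\|\ge g_k/2$. Therefore $\xi_k^T\Delta_kv_k^0\le-\chi g_k\|\xi_k\|/4$.

Replace $v_j$ by $v_j^0$ in (18) for $j\in\mathcal S$. By hypotheses 2 and 3, all terms except the first are then bounded by $Cg_k/C_0$. Almost everywhere, $\dot V$ equals the derivative of any term attaining the maximum. Thus, almost everywhere on $\{V\ge C_2\epsilon\}$,
$$\dot V\le-\delta^k\Big(\frac{\chi\mathsf U_{kk}}4-\frac C{C_0}\Big)g_k+C\sum_{j\in\mathcal S}\|v_j-v_j^0\|.$$
Since $g_k\ge C_0g$, the first term is at most $-g$ when $C_0$ is large. Integrate from the last time at which $V\le C_2\epsilon$, or from $a$ if there is none. By (16),
$$V(t)\le\max\{C_2\epsilon,\ V(a)-g(t-a)\}+C\epsilon.$$
Finally, $V\le C(|\vartheta_{\mathcal S}|+\epsilon)$ and $|\vartheta_{\mathcal S}|\le C(V+\epsilon)$. Enlarging $C_0$ gives (17). ∎

**Theorem 3.** *Let Assumptions 1–3 hold, and let the followers have distinct labels and a common clock. Then law (14) withstands every attack satisfying Assumption 4. Each counter changes finitely often, and*
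$$\|\vartheta_i(t)\|\le e^{-\lambda_0t}\qquad\text{for all }i\in\mathcal F\text{ and all sufficiently large }t.$$

*Proof.* Between counter changes, the closed loop has a unique local Carathéodory solution. These changes cannot accumulate while $\vartheta$ is bounded.

*Step 1: Boundedness.* Take a large integer $K$ with $K!>|\vartheta(0)|$. Let $[0,T)$ be the maximal interval on which the solution exists and $|\vartheta|<(K+1)!$. By (3)–(5), on this interval,
$$|f|+|\dot\Phi|\le C(K+1)!\;\omega\big(C(K+1)!\big),$$
with $C$ independent of $K$. The right side is $o(G(K))$ as $K\to\infty$. Hence, for large $K$, the number $g=G(K)/C_0$ exceeds both this bound and $C_0(K+1)!$.

At time $t$, let $\mathcal S$ consist of the followers with $\max_{[0,t]}\|\vartheta_i\|\ge K!$. Let $\mathcal Q=\mathcal F\setminus\mathcal S$ and $\mathcal O=\emptyset$. For $i\in\mathcal S$, the first term of $n_i$ equals $K$. Thus $g_i\ge G(K)$, and $g_i$ changes only at integer times.

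Cut $[0,T)$ at the integers and at the at most $M$ times when $\mathcal S$ grows. By (15), for large $K$, Lemma 4 applies on each piece with $\epsilon=K!$. Put $Y=\max\{|\vartheta|,K!\}$. Estimate (17) has two consequences:

- Within any piece, $Y$ is at most $2C_0^2$ times its value at the start of that piece.
- At the end of a piece of length one, $Y\le C_0K!$.

Apart from a final piece, at most $2M$ pieces are shorter than one. Therefore
$$Y\le(2C_0^2)^{2M+2}K!\qquad\text{on }[0,T).$$
For large $K$ this is at most $(K+1)!/2$. If $T$ were finite, all counters and states would be bounded on $[0,T)$, and the interval could be extended. Thus $T=\infty$, and $\vartheta$, $x_i$, $\eta_i$, and $f$ are bounded.

*Step 2: The counters stop.* The first term of each counter is now eventually constant. Suppose that $\mathcal S=\{i:n_i\to\infty\}$ is nonempty, and take $\mathcal Q=\emptyset$ and $\mathcal O=\mathcal F\setminus\mathcal S$.

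For $i\in\mathcal O$, the input is bounded because $\|v_i\|\le g_i$. For $i\in\mathcal S$, the inequality $\dot\gamma_i\ge g_i-\gamma_i$ gives $\gamma_i\to\infty$. Fix $g\ge C_0\sup_t|\vartheta(t)|$ so large that hypothesis 3 holds at all times. For all large integers $k$, Lemma 4 applies on $[k,k+1)$ with
$$\epsilon_k=\varpi(k)\big/\min_{i\in\mathcal S}\gamma_i(k).$$
Applied on $[k-1,k)$, it gives $|\vartheta_{\mathcal S}(k)|\le C_0\epsilon_{k-1}$. Applied on $[k,k+1)$, it then gives
$$\max_{[k,k+1]}|\vartheta_{\mathcal S}|\le C_0\epsilon_k+C_0^3\epsilon_{k-1}=o\big(\varpi(k+1)\big).$$
So the counters in $\mathcal S$ eventually stop increasing, a contradiction.

All counters, gains, and inputs are therefore bounded. By the definition of $n_i$, we have $\max_{[k-1,k]}\|\vartheta_i\|\le\varpi(k)$ for all large $k$, which gives the stated rate. ∎

### D. Physical-Output Containment

**Corollary 2.** *Under the hypotheses of Theorem 1 or Theorem 3,*
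$$\limsup_{t\to\infty}\operatorname{dist}\big(y_i(t),\operatorname{co}(\Phi_L(t))\big)\le\bar\nu\Big(\sum_{k=1}^m(d_k^i-1)^2T_{ik}^2\Big)^{1/2}.$$

*Proof.* Let $\sigma^*=-H^{-1}L_{FL}\Phi$. Each $\sigma_i^*$ is a fixed convex combination of the leaders, so it lies in their hull and is $\bar\nu$-Lipschitz. Moreover, $\sigma-\sigma^*=H^{-1}\vartheta\to0$.

By (2), up to a decaying term, $y_{ik}$ is the convolution of $\sigma_{ik}$ with a probability measure on $[0,\infty)$ of mean $(d_k^i-1)T_{ik}$. This measure is a gamma distribution, or a point mass at zero when $d_k^i=1$. Hence $\limsup_{t\to\infty}|y_{ik}-\sigma_{ik}^*|\le\bar\nu(d_k^i-1)T_{ik}$. Summing the squares proves the claim. ∎

**Remark 2.** The residual is zero when all relative degrees of the follower equal one. When all are at least two, it tends to zero with $\tau_i$. The gains in (14) can be very large, and measurement noise and actuator saturation are not treated. Theorem 3 is therefore a solvability result and does not supply a practical tuning rule.

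## IV. ANALYTICAL EXAMPLES

### A. Directed Rings

Consider $M$ planar integrators with all leaders at rest at the origin. Follower $i$ gives weight $a\in(0,1)$ to follower $i+1$ modulo $M$, and total weight $1-a$ to the leaders. Then $\operatorname{spr}(P)=a$. By Theorem 1, law (6) withstands every bounded-gain attack whose angles are at most $\theta$, provided that $\cos\theta>a$.

Now let $\theta\in(0,\pi/2)$ be a multiple of $2\pi/M$. Let the attack consist only of the constant rotations $\Delta_i=e^{-\jmath\theta}$, and tune all followers identically. The pattern $\sigma_i=\beta(t)e^{\jmath i\theta}$ is invariant, with $\vartheta_i=(1-ae^{\jmath\theta})\sigma_i$ and $v_i=-\mu(t)\vartheta_i$ for a common $\mu(t)>0$. Hence
$$\dot\beta=-\mu(t)\big(e^{-\jmath\theta}-a\big)\beta,\qquad \frac d{dt}|\beta|=\mu(t)(a-\cos\theta)|\beta|.$$
For $\beta(0)\ne0$, containment fails whenever $\cos\theta\le a$. Thus even the strictness of the inequality in (b) is needed. For example, with $M=6$ and $a=1/2$, the critical angle is exactly $60^\circ$.

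The same computation applies to any well-posed law $v_i=-\mu_i\vartheta_i$ in which all followers obtain $\mu_i\ge0$ from the history of $\|\vartheta_i\|$ by one deterministic rule. Within this class, some symmetry breaking, such as the labels in (14), is unavoidable.

### B. The Quadrotor Network of [1]

The follower graph simulated in [1] is acyclic, and the attacks used there are bounded-gain. By Theorem 1, the single-layer law (6) withstands them.

Now add one link, of any positive weight, from follower 6 to follower 1. All six followers then form one component. For $\mathcal A=\{1,2,6\}$, the matrix $Z_{\mathcal A}^{-1}$ is the Schur complement of $H$ obtained by eliminating followers 3, 4, and 5. Followers 1 and 2 observe none of these, so its $(1,2)$ entry is zero and its $(2,1)$ entry is $-a_{21}<0$.

No positive diagonal scaling makes this matrix symmetric. By the first argument in the proof of Lemma 3, the triple therefore satisfies (11). With this one extra link, compromising followers 1, 2, and 6 can make all six states diverge under (6). Law (14) remains resilient.

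## V. CONCLUSION

This work determined when the two layers of a resilient containment architecture can be merged. For vector outputs and bounded-gain attacks, the direct adaptive law is resilient exactly when every component is detail-balanced, and otherwise three compromised followers suffice to destabilize it. With distinct labels, a common clock, and a known attack envelope, separated gains remove this obstruction on every leader-rooted digraph. It is not settled here whether fewer than three followers always suffice, or how slowly the separated gains may grow.
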